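\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PoH}{\mathrm{PoH}}
\newcommand{\Vex}{V^{\mathrm{ex}}}
\newcommand{\hP}{\hat P}
\newcommand{\hV}{\hat V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\title{The Price of Honesty: A Sharp Bound for\\ Reward Scheduling in Progress-based Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-inconsistent agent can be led to work toward a reward that it will never collect. In progress-based tasks with a single goal, such exploitative rewards can outperform honest ones. The existing solution of the reward scheduling problem for $\beta$--$\delta$ agents excludes them by assumption, and we ask how much progress this exclusion costs. We consider a naive agent with effort cost $\Delta^\alpha$, $\alpha>1$, and a fixed budget of announced rewards divided among sequentially revealed periods. For every positive nonincreasing discount function and every horizon, we prove that exploitation raises the optimal progress by a factor of at most
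\[
K_\alpha=\frac{\Gamma(2-1/\alpha)}{(1-1/\alpha)^{1-1/\alpha}}<1.3 .
\]
The constant is sharp for every $\alpha$, and $K_2=\sqrt{\pi/2}$. With a single goal, the corresponding ratio is unbounded. The worst case is approached at $\delta=1$ and an intermediate value of $\beta$. For quadratic cost, exploitation gains nothing over honest scheduling if $\beta\delta\le\sqrt2-1$ or $\delta\le0.97$.
\end{abstract}

\section{Introduction}
People often begin long projects that they later drop. A student who is promised a prize for finishing a workbook by the end of term may start willingly, do a little less than planned each day, and eventually decide that the remaining pages are not worth the prize. A teacher who foresees this can assign a workbook that is too long on purpose. The student may then complete more pages than under any assignment that would actually be finished. A reward used in this way is called \emph{exploitative}. A designer who refuses to use such rewards would like to know how much is lost by refusing.

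The model of progress-based tasks due to Akagi, Marumo, and Kurashima~\cite{AMK} makes this question precise. Akagi and Kurashima~\cite{AK} extend the model to general $\beta$--$\delta$ discounting and study two interventions. In goal optimization, one reward is attached to one goal. They compute the ratio $\tau$ of the optimal progress with exploitation to that without it, and observe numerically that $\tau$ is largest for small $\beta$ and large $\delta$. In reward scheduling, the horizon and the reward are divided into parts. They solve this second problem with exploitation ruled out.

The ratio $\tau$ therefore compares two designers who are both forbidden to split the reward. We remove this restriction from both, and call the resulting ratio the \emph{price of honesty}. Throughout, the agent is naive, the cost of progress $\Delta$ in one step is $\Delta^\alpha$, periods are revealed one at a time, and every announced reward counts against the budget. Our results are as follows.
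\begin{itemize}
\item \emph{Strong present bias.} If the one-step discount factor is at most $(2^{1-1/\alpha}-1)^{\alpha-1}$, then paying at every step is optimal even among exploitative schedules (Theorem~\ref{thm:strong}).
\item \emph{The worst case.} Over all positive nonincreasing discount functions and all horizons, the supremum of the price of honesty is exactly $K_\alpha$ (Theorem~\ref{thm:main}). Honest scheduling thus always retains more than $76\%$ of the optimal progress, although $\tau$ can grow polynomially in the horizon.
\item \emph{The role of $\delta$.} For $\delta=1$ we find the long-horizon price for every $\beta$. It equals $K_\alpha$ at $\beta=(1-1/\alpha)^{\alpha-1}$ and drops to $1$ immediately above this value (Theorem~\ref{thm:one}). For $\alpha=2$ and $\delta\le0.97$, the price is $1$ for every $\beta$ and every horizon (Theorem~\ref{thm:delta}).
\end{itemize}
The appendix contains the proofs.

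\section{Related Work}
The $\beta$--$\delta$ model of time preference goes back to Phelps and Pollak~\cite{PP} and Laibson~\cite{Lai}. Kleinberg and Oren~\cite{KO} place a naive present-biased agent on a task graph and pose the problem of motivating it with intermediate rewards. Tang et al.~\cite{Tang} show that minimizing the total reward placed is NP-hard, whether or not unclaimed rewards are allowed. Albers and Kraft prove related hardness results~\cite{AlbK1} and bound the relative power of two other interventions, edge deletion and penalties~\cite{AlbK2}. We also compare two classes of interventions by a worst-case ratio, and we name the ratio by analogy with the price of anarchy~\cite{KP}.

The closest works are~\cite{AMK} and~\cite{AK}. We take from them the model, the solution of the agent's planning problem by H\"older's inequality, and the reduction of scheduling to a partition problem. Continuous-time versions of the model are developed in~\cite{AKK,AKF}. To our knowledge, no earlier work bounds the gap between honest and exploitative schedules in the discrete-time model, even for $\delta=1$. Our argument rests on a comparison between an arbitrary agent and a suitably chosen agent with $\delta=1$. It also uses a gamma-function inequality of Kershaw~\cite{Ker}, whose short proof we include.

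\section{Model}
\subsection{Progress-based Task}
A task consists of a length $T\in\mathbb Z_{>0}$, a goal $\theta\ge0$, and a reward $R\ge0$. In each step the agent makes progress $\Delta\ge0$ at cost $\Delta^\alpha$, where $\alpha>1$. The reward is paid after the last step if the total progress is at least $\theta$. We write
\[
\sigma=1/\alpha,\qquad \rho=1-\sigma .
\]

\subsection{Agent Behavior}
A \emph{discount function} is a nonincreasing map $D:\mathbb Z_{\ge0}\to(0,1]$ with $D(0)=1$. Examples are hyperbolic discounting and $\beta$--$\delta$ discounting, where $D(n)=\beta\delta^n$ for $n\ge1$. With $n$ steps left and at distance $z$ from the goal, the agent chooses $\Delta_0,\dots,\Delta_{n-1}\ge0$ to minimize
\[
\sum_{i=0}^{n-1}D(i)\Delta_i^\alpha-D(n)R\cdot\mathbf 1\Bigl[\sum_{i=0}^{n-1}\Delta_i\ge z\Bigr],
\]
breaking ties in favor of reaching the goal. It is naive: it expects to follow this plan, but carries out only $\Delta_0$ and then plans again. For $\beta$--$\delta$ discounting this is the model of~\cite{AK}. Define
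\[
d_n=D(n)^{\frac1{\alpha-1}},\qquad W_n=\sum_{i=0}^{n-1}\frac1{d_i},\qquad B_n=d_nW_n .
\]
The calculation in~\cite[Theorem~1]{AK} carries over to any $D$.

\begin{lemma}\label{lem:step}
Suppose that $n$ steps are left and the distance is $z>0$. If $z\le R^\sigma B_n^\rho$, the agent advances by $z/W_n$. Otherwise it does not advance.
\end{lemma}

We say that the agent \emph{works at $n$} in the first case and \emph{rests at $n$} in the second. Steps are always indexed by the time remaining. For general $D$, an agent that rests may work again later, and our proofs allow for this.

\subsection{Schedules and the Price of Honesty}
A \emph{schedule} with horizon $T$ and budget $R>0$ is a sequence of tasks $(T_i,\theta_i,R_i)$, called periods, with $\sum_iT_i=T$ and $\sum_iR_i\le R$. As in~\cite{AK}, each goal refers to the progress made within its own period, and the agent sees only the current period. A schedule is \emph{honest} if the agent reaches every goal. The intervener knows $D$ and maximizes the total progress.

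\begin{definition}
The \emph{price of honesty} $\PoH(D,T)$ is the optimal progress over all schedules divided by the optimal progress over honest schedules.
\end{definition}

Consider one period of length $n$ with reward $1$. Let $G(n)^\rho$ be the maximum progress over all goals, and let $F(n)^\rho$ be the largest goal that the agent reaches. These maxima exist, because the goals that induce a given nonempty set of working steps form a bounded interval closed on the right, on which progress is proportional to the goal. The single-goal ratio of~\cite{AK} is $\tau=(G(T)/F(T))^\rho$. Put
\[
V(T)=\max\sum_iF(T_i),\qquad \Vex(T)=\max\sum_iG(T_i),
\]
where both maxima are over partitions of $T$ into positive integers. By Lemma~\ref{lem:step}, a reward $R_i$ scales the attainable progress by $R_i^\sigma$. H\"older's inequality gives $\sum_iR_i^\sigma F(T_i)^\rho\le R^\sigma(\sum_iF(T_i))^\rho$, with equality when the whole budget is divided in proportion to $F(T_i)$. The same holds for $G$. The two optima are therefore $R^\sigma V(T)^\rho$ and $R^\sigma\Vex(T)^\rho$, and
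\begin{equation}\label{eq:poh}
\PoH(D,T)=\bigl(\Vex(T)/V(T)\bigr)^\rho .
\end{equation}

\section{Strong Present Bias}
We begin with agents who discount the very next step heavily.

\begin{theorem}\label{thm:strong}
Let $D$ be a discount function with $D(1)\le(2^\rho-1)^{\alpha-1}$. For every $T$, the honest schedule with $T$ periods of length one, each with reward $R/T$ and goal $(D(1)R/T)^\sigma$, is optimal among all schedules. In particular, $\PoH(D,T)=1$.

If $\delta=1$ and $(2^\rho-1)^{\alpha-1}<\beta<1$, this schedule is not optimal for any $T\ge2$.
\end{theorem}

For a $\beta$--$\delta$ agent with quadratic cost, the condition reads $\beta\delta\le\sqrt2-1$. To see why small periods win, take $\alpha=2$, $\delta=1$, and small $\beta$. A distant deadline lets the agent postpone nearly everything, so even an exploitative goal yields progress of order $\beta\sqrt{RT}$ for large $T$. A deadline at every step leaves nothing to postpone and yields $\sqrt{\beta RT}$.

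\section{The Worst Case}
Our main result places no condition on the shape of the discount function beyond monotonicity.

\begin{theorem}\label{thm:main}
For every $\alpha>1$, every discount function $D$, and every $T$,
\[
\PoH(D,T)\le K_\alpha=\frac{\Gamma(1+\rho)}{\rho^\rho}<1.3 .
\]
For every $\alpha$, the constant $K_\alpha$ is best possible, even among $\beta$--$\delta$ agents with $\delta=1$.
\end{theorem}

For $\beta$--$\delta$ agents, $F$ has a closed form (Lemma~\ref{lem:bd}), and the dynamic program of~\cite{AK} computes $V(T)$ in $O(T^2)$ time. Theorem~\ref{thm:main} shows that its output is within a factor $K_\alpha$ of every exploitative schedule as well.

The proof has two parts. The first concerns agents with $\delta=1$ and $b=\beta^{1/(\alpha-1)}<\rho$. We show that honest periods of length about $\lceil b(1-b)/(\rho-b)\rceil$, or of length one when $b$ is small, recover a $1/K_\alpha$ fraction of what any missed goal can extract. The second part treats an arbitrary agent in a smallest counterexample. We find an agent with $\delta=1$ whose honest progress is no larger for any period length, and whose bound for missed goals also applies to the original agent.

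\section{The Role of $\delta$}
We now locate the worst case in the $\beta$--$\delta$ plane. For $0<b\le\rho$, define
\[
\phi(b)=\sup_{0<s\le1}\bigl(s^{\rho-b}-s^\rho\bigr)=\frac b\rho\Bigl(1-\frac b\rho\Bigr)^{\frac{\rho-b}{b}},
\qquad
h(b)=\sup_{n\ge1}\Bigl(\frac bn\Bigr)^\rho\prod_{i=1}^{n-1}\Bigl(1+\frac bi\Bigr),
\]
where $\phi(\rho)=1$.

\begin{theorem}[The case $\delta=1$]\label{thm:one}
Let $D$ be $\beta$--$\delta$ discounting with $\delta=1$, and put $b=\beta^{1/(\alpha-1)}$.
\begin{enumerate}
\item If $b<\rho$, then $\PoH(D,T)\to\max\{1,\phi(b)/h(b)\}$ as $T\to\infty$, whereas $\tau=\Theta(T^{\rho-b})$.
\item If $b=\rho$, then $\PoH(D,T)\to K_\alpha$.
\item If $b>\rho$, then $\PoH(D,T)=1$ for all sufficiently large $T$.
\end{enumerate}
\end{theorem}

For $\alpha=2$, the limit is $1$ at $\beta=0.44$, about $1.14$ at $\beta=0.48$, and $\sqrt{\pi/2}\approx1.25$ at $\beta=0.5$. It is $1$ again for every $\beta>0.5$. The extremal agent does almost all of the work that an unbiased agent would do, and then gives up shortly before the deadline. This requires a very long period, and long periods are not useful when $\delta<1$.

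\begin{theorem}[Short periods]\label{thm:delta}
Let $D$ be $\beta$--$\delta$ discounting.
\begin{enumerate}
\item Some schedule that is optimal among all schedules uses only period lengths $n$ with $\delta^{n-1}>\rho^{\alpha-1}$.
\item If $\alpha=2$, then $\PoH(D,T)=1$ whenever $T\le23$ or $\delta\le0.97$.
\end{enumerate}
\end{theorem}

We do not claim that $23$ and $0.97$ are the best values. They show that, for quadratic cost, the worst-case price falls from $\sqrt{\pi/2}$ to exactly $1$ within a small change of $\delta$.

\section{Comparison to Previous Results}
\paragraph{Goal Optimization.}
The numerical results of~\cite{AK} suggest that exploitation is most valuable when $\beta$ is small and $\delta$ is large. Theorem~\ref{thm:one}(a) supports this for a single goal by giving the growth rate of $\tau$ at $\delta=1$. Once rewards can be split, the worst case still occurs at $\delta=1$, but the conclusion about $\beta$ reverses. By Theorem~\ref{thm:strong}, exploitation has no value at all when $\beta$ is small.

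\paragraph{Reward Scheduling.}
Honesty is an assumption of the scheduling problem in~\cite{AK}. Theorem~\ref{thm:main} gives the exact worst-case cost of that assumption, and Theorems~\ref{thm:strong} and~\ref{thm:delta} give regions where it is without loss of generality.

\paragraph{Budget Accounting.}
We charge the intervener for every announced reward, as in the goal optimization problem of~\cite{AK} and the reward placement problem of~\cite{Tang}. This convention matters. If an unclaimed reward could be offered again, repeating one abandoned task would give progress linear in $T$, while honest progress is at most $R^\sigma T^\rho$.

\section{Conclusion}
For naive agents with power costs and a fixed budget of announced rewards, we determined the largest factor by which exploitation can improve a sequentially revealed schedule. The factor is below $1.3$, and no discount function is worse than $\beta$--$\delta$ discounting with $\delta=1$. It remains open to find, for each $\alpha$, the exact range of $\delta$ in which the price of honesty is $1$ for all $\beta$ and $T$.

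\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:step} and Basic Bounds}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
The best plan that misses the goal is the zero plan, with value $0$. For a plan that reaches it, H\"older's inequality gives
\[
z\le\sum_i(d_i^\rho\Delta_i)\,d_i^{-\rho}\le\Bigl(\sum_iD(i)\Delta_i^\alpha\Bigr)^\sigma W_n^\rho,
\]
with equality exactly when $\Delta_i=z/(d_iW_n)$ for all $i$. The agent chooses this plan if and only if $z^\alpha W_n^{1-\alpha}\le d_n^{\alpha-1}R$, that is, $z\le R^\sigma B_n^\rho$.
\end{proof}

From now on the reward of a single period is $1$. Define
\[
P_n=\prod_{i=2}^n\frac{W_i}{W_i-1},\qquad H_n=\min_{1\le k\le n}B_k^\rho\,\frac{P_n}{P_k},
\]
so that $P_1=1$. Let $\eta_i=i/(W_{i+1}-1)$, which is the harmonic mean of $d_1,\dots,d_i$. Then
\begin{equation}\label{eq:eta}
\frac{P_{i+1}}{P_i}=1+\frac{\eta_i}{i},\qquad d_i\le\eta_i\le d_1,\qquad \eta_1\ge\eta_2\ge\cdots .
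\end{equation}
Monotonicity of $D$ also gives
\begin{equation}\label{eq:WB}
W_n\ge1+\frac{n-1}{d_1},\qquad B_n\le n-1+d_n .
\end{equation}
In a period of length $T$ with goal $\theta>0$, let $z_n$ be the distance when $n$ steps are left, and let $X$ be the final progress. Working at $n\ge2$ multiplies the distance by $P_{n-1}/P_n\in(0,1)$, and resting leaves it unchanged. Hence
\begin{equation}\label{eq:traj}
X\le\theta\le z_nP_T/P_n\qquad(1\le n\le T).
\end{equation}
Since $W_1=1$, the goal is reached if and only if the agent works at $1$.

\begin{lemma}\label{lem:basic}
For every discount function:
\begin{enumerate}
\item $F(1)=G(1)=d_1$, and $F(n)^\rho\ge H_n$.
\item $G(n)\le n-1+d_1$.
\item $G(n)\le G(n-1)+d_n/\rho$ for $n\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $B_1=d_1$. With goal $H_n$, downward induction on $k$ gives $z_k=H_nP_k/P_n\le B_k^\rho$, so the agent always works.

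(b) If the agent first works at $k$, then $X\le\theta\le B_k^\rho$. Now use~\eqref{eq:WB}.

(c) After the first step, the agent faces a period of length $n-1$. If it rests at $n$, then $X^{1/\rho}\le G(n-1)$. Otherwise $X\le\theta\le B_n^\rho$ and $0\le X-\theta/W_n\le G(n-1)^\rho$. By convexity,
\[
X^{1/\rho}-\Bigl(X-\frac\theta{W_n}\Bigr)^{1/\rho}\le\frac{X^{1/\rho-1}\theta}{\rho W_n}\le\frac{B_n}{\rho W_n}=\frac{d_n}\rho .\qedhere
\]
\end{proof}

We use the constants
\[
b_*=2^\rho-1<\rho,\qquad g=\Gamma(1+\rho)^{1/\rho},\qquad \lambda=\rho/g=K_\alpha^{-1/\rho}.
\]

\begin{lemma}\label{lem:g}
We have $g\ge1-0.45\sigma$. Consequently $g>\rho$ and $\lambda\le(1+\rho)/2<1$. Moreover, $K_\alpha<1.3$.
\end{lemma}

\begin{proof}
Let $\gamma$ be Euler's constant and $a_j=(\zeta(j)-1)/j>0$. The standard expansion~\cite[(5.7.3)]{DLMF} reads
\[
\log\Gamma(2-x)=-(1-\gamma)x+\sum_{j\ge2}a_jx^j\qquad(|x|<2).
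\]
Its value and derivative at $x=1$ give $\sum a_j=1-\gamma$ and $\sum ja_j=1$. Taking $x=\sigma$ and dividing by $\rho=1-\sigma$, we obtain
\begin{equation}\label{eq:logg}
-\log g=\sum_{j\ge2}a_j(\sigma+\sigma^2+\dots+\sigma^{j-1}).
\end{equation}
Thus $-\log g\le(1-\gamma)\sigma+(2\gamma-1)\sigma^2\le0.423\sigma+0.155\sigma^2$. On the other hand,
\[
-\log(1-0.45\sigma)\ge0.45\sigma+0.101\sigma^2+0.027\sigma^3,
\]
and the right side exceeds the previous bound by $0.027\sigma(1-\sigma)^2$. So $g\ge1-0.45\sigma\ge(1+\rho)/2$, and $\lambda\le2\rho/(1+\rho)\le(1+\rho)/2$.

Since $\sum_{j\ge3}a_j>0.1$, \eqref{eq:logg} also gives $-\log g\ge0.42\sigma+0.1\sigma^2$. Hence
\[
\log K_\alpha\le f(\rho):=-\rho\log\rho-0.42\rho(1-\rho)-0.1\rho(1-\rho)^2 .
\]
Here $f''(\rho)=1.24-1/\rho-0.6\rho<0$, $f(0.315)<0.259$, and $-0.005<f'(0.315)<0$. The tangent at $0.315$ gives $f<0.261<\log1.3$ on $(0,1)$.
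\end{proof}

\section{Estimates for $\delta=1$}
For $b\in(0,1]$, the \emph{reference agent} has $d_n=b$ for all $n\ge1$. That is, $\beta=b^{\alpha-1}$ and $\delta=1$. For this agent $B_n=n-1+b$, and $P_n$ equals
\[
\hP_b(n)=\prod_{i=1}^{n-1}\Bigl(1+\frac bi\Bigr)=\frac{\Gamma(n+b)}{\Gamma(n)\Gamma(1+b)}\sim\frac{n^b}{\Gamma(1+b)} .
\]
Let $\hV_b(T)$ be the maximum of $\sum_ib\,\hP_b(T_i)^{1/\rho}$ over partitions of $T$. For real $v\ge1$ and integer $\ell\ge1$, put
\[
U_b(v,\ell)=\frac{v}{(v+b)^\sigma}\Biggl(\prod_{j=0}^{\ell-1}\Bigl(1+\frac b{v+j}\Bigr)-1\Biggr).
\]
The quantity $\hV_b$ will bound honest schedules from below, and $U_b$ will bound missed goals from above. For integers $1\le v<T$,
\begin{equation}\label{eq:Uint}
U_b(v,T-v)=(v+b)^\rho\,\frac{\hP_b(T)}{\hP_b(v+1)}\Bigl(1-\frac{\hP_b(v)}{\hP_b(T)}\Bigr).
\end{equation}
In this section we write $y_v=v-(1-b)/2$. The lower bound on $\hP_b(n)$ below is Kershaw's inequality~\cite{Ker}.

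\begin{lemma}\label{lem:prod}
For real $v\ge1$, we have $1+b/v\le(y_{v+1}/y_v)^b$. For integers $n\ge1$,
\[
\frac{y_n^b}{\Gamma(1+b)}\le\hP_b(n)\le\Bigl(\frac{y_n}{y_1}\Bigr)^b .
\]
\end{lemma}

\begin{proof}
Put $s=1/(2v+b)$. By convexity of $\artanh$ on $[0,1)$,
\[
\log(1+b/v)=2\artanh(bs)\le2b\artanh s=b\log(y_{v+1}/y_v).
\]
So $\hP_b(n)/y_n^b$ is nonincreasing. It starts at $y_1^{-b}$ and tends to $1/\Gamma(1+b)$.
\end{proof}

At $b=\rho$, the lemma gives
\begin{equation}\label{eq:crit}
\rho\,\hP_\rho(n)^{1/\rho}\ge\lambda\Bigl(n-\frac\sigma2\Bigr),\qquad
\hP_\rho(n)^{1/\rho}\le1+\frac{2(n-1)}{1+\rho}.
\end{equation}

\begin{lemma}\label{lem:ref}
Let $v\ge1$ be real, and let $\ell$ and $T$ be positive integers with $v+\ell\le T$.
\begin{enumerate}
\item If $b_*\le b<\rho$, then $U_b(v,\ell)\le\phi(b)\,y_T^\rho$.
\item If $0<b\le b_*$, then $U_b(v,\ell)\le(bT)^\rho$.
\item If $0<b<\rho$, then $U_b(v,\ell)\le K_\alpha\hV_b(T)^\rho$.
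\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $u\mapsto\sigma\log(1+bu)+\rho\log(1-(1-b)u/2)$ is concave on $[0,1]$. It vanishes at $0$ and equals $\log(1+b)-\rho\log2\ge0$ at $1$. It is therefore nonnegative at $u=1/v$, which says that $v(v+b)^{-\sigma}\le y_v^\rho$. With $s=y_v/y_T$, Lemma~\ref{lem:prod} gives
\[
U_b(v,\ell)\le y_v^\rho(s^{-b}-1)=y_T^\rho(s^{\rho-b}-s^\rho)\le\phi(b)\,y_T^\rho .
\]

(b) We have
\[
\frac{U_b(v,\ell)}{b^\rho}=v\Bigl(\frac b{v+b}\Bigr)^\sigma\cdot\frac1b\Biggl(\prod_{j=0}^{\ell-1}\Bigl(1+\frac b{v+j}\Bigr)-1\Biggr).
\]
The factor after the dot is a polynomial in $b$ with nonnegative coefficients, so the whole expression increases with $b$. By (a), it suffices to prove $\phi(b_*)\le b_*^\rho$.

Put $u=1-b_*/\rho\in(0,1)$. The function $(2^\rho-1)/\rho=\log2\int_0^12^{\rho t}\,dt$ is convex in $\rho$, so it is at most $\sigma\log2+\rho$. Hence $u\ge(1-\log2)\sigma\ge0.3\sigma$. Now
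\begin{equation}\label{eq:bstar}
\log\frac{b_*^\rho}{\phi(b_*)}=\frac{u\log(1/u)}{1-u}+\sigma\log\frac1{1-u}+\rho\log\rho .
\end{equation}
The first two terms increase with $u$, so we may replace $u$ by $0.3\sigma$. The function $\log(1/u)/(1-u)=\int_0^1(1-t+tu)^{-1}dt$ is convex, and its tangent at $u=0.1$ shows that it is at least $3.38-8.27u$. The three terms in~\eqref{eq:bstar} are thus at least $\sigma-0.8\sigma^2$, $0.3\sigma^2$, and $-\sigma+0.5\sigma^2$, respectively. These bounds sum to $0$.

(c) For $b\le b_*$, use (b) and $\hV_b(T)\ge bT$. For $b>b_*$, put
\[
\eps=\rho-b,\qquad a=\frac{b(1-b)}\eps,\qquad L=\lceil a\rceil,\qquad \Lambda=1+4a,\qquad M=\frac{b^\rho}{\Gamma(1+b)} .
\]
We claim that
\begin{equation}\label{eq:blocks}
\hV_b(T)^\rho\ge M\Lambda^{-\eps}y_T^\rho .
\end{equation}
Lemma~\ref{lem:prod} gives $b^\rho\hP_b(n)\ge My_n^b$. If $T<L$, then $y_T\le\Lambda$, and a single period proves~\eqref{eq:blocks}. If $T\ge L$, partition $T$ into parts $n\in[L,2L-1]$. Each part satisfies $a\le n\le2a+1$, so $ne^{a/n}\le n+2a\le\Lambda$. Also $\log(n/y_n)\le(n-y_n)/y_n\le(1-b)/n$. Hence
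\[
y_n^b\ge n^be^{-b(1-b)/n}=n^\rho(ne^{a/n})^{-\eps}\ge n^\rho\Lambda^{-\eps}.
\]
Each part contributes at least $(M\Lambda^{-\eps})^{1/\rho}n$ to $\hV_b(T)$, and~\eqref{eq:blocks} follows because $T\ge y_T$.

By Bernoulli's inequality, $(1-b/\rho)^{-1/b}=(1+b/\eps)^{1/b}\ge1+1/\eps\ge\Lambda$. Thus $\phi(b)\le(b/\rho)\Lambda^{-\eps}$. In view of (a) and~\eqref{eq:blocks}, it remains to show that $K_\alpha M\ge b/\rho$. Log-convexity of $\Gamma$ and $\Gamma(1)=1$ give $\Gamma(1+b)\le g^b$, so $K_\alpha M\ge g^\eps(b/\rho)^\rho$. Finally,
\[
g^\eps\ge\rho^\eps\ge e^{-\sigma\eps/\rho}\ge(1-\eps/\rho)^\sigma=(b/\rho)^\sigma .\qedhere
\]
\end{proof}

\section{Comparison with the Reference Agent}
Let $D$ be any discount function. The first lemma concerns honest goals.

\begin{lemma}\label{lem:honest}
If $d_1\le(1+\rho)/2$ and $0<b\le\min\{\rho,d_k\}$, then $H_n\ge b^\rho\hP_b(n)$ for $1\le n\le k$.
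\end{lemma}

\begin{proof}
Let $1\le i\le n\le k$. By~\eqref{eq:WB} and~\eqref{eq:crit}, $W_i^\rho\ge\hP_\rho(i)\ge\hP_b(i)$, so $B_i^\rho\ge b^\rho\hP_b(i)$. By~\eqref{eq:eta}, $P_n/P_i\ge\hP_b(n)/\hP_b(i)$. Multiply these inequalities and minimize over $i$.
\end{proof}

For the next two lemmas, consider a period of length $T$ in which the agent makes progress $X>0$ but misses the goal. Let $m$ be the smallest index at which it works, so $2\le m\le T$. We have $z_m\le B_m^\rho$ and $X=\theta-z_m(1-1/W_m)$. By~\eqref{eq:traj},
\begin{equation}\label{eq:miss}
X\le B_m^\rho\Bigl(\frac{P_T}{P_m}-1+\frac1{W_m}\Bigr)=B_m^\rho\,\frac{P_T}{P_m}\Bigl(1-\frac{P_{m-1}}{P_T}\Bigr).
\end{equation}

\begin{lemma}\label{lem:shift}
If $d_{m-1}\le b\le1$, then $X\le U_b(v,T-m+1)$ for some real $v\in[1,m-1]$.
\end{lemma}

\begin{proof}
Take $v=\min\{b(W_m-1),\,m-1\}$. Since $W_m-1\ge1/d_{m-1}$, we have $v\ge1$. Both $B_m\le bW_m$ and $B_m\le m-1+b$ hold, so $B_m\le v+b$. For $j\ge0$ we have $b(W_{m+j}-1)\ge v+j$. Substituting in~\eqref{eq:miss},
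\[
X\le(v+b)^\rho\Biggl(\prod_{j=1}^{T-m}\Bigl(1+\frac b{v+j}\Bigr)-\frac v{v+b}\Biggr)=U_b(v,T-m+1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:match}
Let $1\le k<m$. There is $b\in(0,d_1]$ such that
\[
\frac{P_n}{P_k}\ge\frac{\hP_b(n)}{\hP_b(k)}\quad(k\le n\le T)
\qquad\text{and}\qquad X\le U_b(m-1,T-m+1).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:eta} and continuity, some $b\in[\eta_{T-1},\eta_k]$ satisfies $P_T/P_k=\hP_b(T)/\hP_b(k)$. Put $Q_n=P_n/\hP_b(n)$. Since $Q_{i+1}/Q_i=(i+\eta_i)/(i+b)$ and $\eta_i$ is nonincreasing, the sequence $Q_n$ is first nondecreasing and then nonincreasing. Therefore $Q_n\ge Q_k=Q_T$ for $k\le n\le T$. This is the first assertion.

Let $\mu=\max\{1,(m-1+d_m)/(m-1+b)\}$. By~\eqref{eq:WB}, $B_m\le\mu(m-1+b)$. We also have $Q_m\ge\mu Q_T$. This is already known if $\mu=1$. If $\mu>1$, then $\eta_{m-1}\ge d_m$ gives $Q_m\ge\mu Q_{m-1}\ge\mu Q_T$. As $\mu^{\rho-1}\le1$ and $Q_{m-1}\ge Q_T$, it follows that
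\[
B_m^\rho\frac{P_T}{P_m}\le(m-1+b)^\rho\frac{\hP_b(T)}{\hP_b(m)},\qquad
\frac{P_{m-1}}{P_T}\ge\frac{\hP_b(m-1)}{\hP_b(T)} .
\]
Now compare~\eqref{eq:miss} with~\eqref{eq:Uint}.
\end{proof}

\section{Proof of Theorem~\ref{thm:strong}}
The hypothesis is $d_1\le b_*$. We show that $G(n)\le d_1n$ for every $n$. If the goal is reached, then $z_1\le d_1^\rho$, and~\eqref{eq:traj} gives $X\le d_1^\rho P_n$. By concavity, $1+b_*u\le(1+u)^\rho$ on $[0,1]$, so~\eqref{eq:eta} gives $P_n\le n^\rho$. If the goal is missed and $X>0$, then Lemma~\ref{lem:shift} with $b=d_1$ and Lemma~\ref{lem:ref}(b) give $X\le(d_1n)^\rho$. Hence $\Vex(T)\le d_1T$, and periods of length one attain this value.

For the last assertion, let $b=\beta^{1/(\alpha-1)}\in(b_*,1)$. Lemma~\ref{lem:basic}(a) gives
\[
F(2)\ge\min\{b(1+b)^{1/\rho},\,1+b\}>2b=2F(1).
\]
Merging two periods therefore improves the schedule. \qed

\section{Proof of Theorem~\ref{thm:main}}
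The bound $K_\alpha<1.3$ is in Lemma~\ref{lem:g}. Sharpness is Theorem~\ref{thm:one}(b), which is proved independently in the next section. Since $V$ is superadditive, by~\eqref{eq:poh} it suffices to prove
\[
\lambda G(T)\le V(T)\qquad\text{for all }T .
\]
Suppose that $T$ is the smallest counterexample. Fix a goal whose progress $X$ satisfies
\begin{equation}\label{eq:counter}
X>K_\alpha V(T)^\rho .
\end{equation}
Since $K_\alpha>1$ and $V(T)\ge F(T)$, the goal is missed and $X>H_T$. Let $m\ge2$ be the smallest index at which the agent works.

\paragraph{Step 1: Properties of the counterexample.}
The proof of Theorem~\ref{thm:strong} gives $d_1>b_*$. Since $V(T)\ge d_1T$ and $G(T)\le T$, we also have $d_1<\lambda$. Using Lemmas~\ref{lem:basic}(b) and~\ref{lem:g},
\begin{equation}\label{eq:d1}
1-d_1<2(1-2^{-\sigma})\le1.4\sigma,\qquad d_1\le\frac{1+\rho}2,\qquad G(T)\le T-\frac\sigma2 .
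\end{equation}
Next,
\begin{equation}\label{eq:dT}
d_T>g\,d_1 .
\end{equation}
Otherwise Lemma~\ref{lem:basic}(c) and the minimality of $T$ would give $\lambda G(T)\le V(T-1)+d_T/g\le V(T-1)+F(1)\le V(T)$.

Finally, we claim that
\begin{equation}\label{eq:Fk}
F(k)<\lambda k\qquad(1\le k\le T).
\end{equation}
Suppose that $F(k)\ge\lambda k$, and put $r=T-k$. If $r=0$, then $V(T)\ge\lambda T$. If $r\ge1$ and $d_r\ge\rho$, then Lemma~\ref{lem:honest} and~\eqref{eq:crit} give $F(r)\ge\lambda(r-\sigma/2)$, so $V(T)\ge\lambda(T-\sigma/2)$. In both cases $V(T)\ge\lambda G(T)$ by~\eqref{eq:d1}. If $r\ge1$ and $d_r<\rho$, then Lemma~\ref{lem:basic}(c) gives $G(T)\le G(r)+k$, so $\lambda G(T)\le V(r)+F(k)\le V(T)$. Every case contradicts the choice of $T$.

\paragraph{Step 2: The step that limits the honest goal comes after the last working step.}
Let $k$ minimize $B_k^\rho/P_k$ over $\{1,\dots,T\}$. Then
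\begin{equation}\label{eq:Hk}
H_k=B_k^\rho,\qquad H_n=H_kP_n/P_k\quad(k\le n\le T).
\end{equation}
We show that $k<m$. If the agent worked at $k$, then~\eqref{eq:traj} would give $X\le H_T$. So it rests at $k$, and $k\ne m$.

Suppose that $k>m$. Let $j$ be the largest index below $k$ at which the agent works, and put $s=k-1+d_1$. Since $B_k^\rho<z_k=z_j\le B_j^\rho$, \eqref{eq:WB} gives $B_k<s-1$. On the other hand, \eqref{eq:WB} and~\eqref{eq:dT} give $B_k\ge(d_k/d_1)s>gs$. Hence $1/s<1-g\le0.45\sigma$. By~\eqref{eq:Fk} and~\eqref{eq:Hk}, we also have $gs<B_k\le F(k)<\rho k/g$. Thus
\[
\frac{g^2}\rho<\frac ks=1+\frac{1-d_1}s\le1+0.63\sigma^2 .
\]
With $g\ge1-0.45\sigma$ and $\rho=1-\sigma$, this implies $0.1-0.4275\sigma+0.63\sigma^2<0$. That is impossible, because the discriminant is negative. Therefore $k<m$.

\paragraph{Step 3: Choice of the reference agent.}
Let $b'$ be the parameter given by Lemma~\ref{lem:match} for this $k$, and put
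\[
b=\min\{b',\,d_k,\,\rho\}.
\]
Lemma~\ref{lem:honest} gives $H_n\ge b^\rho\hP_b(n)$ for $n\le k$. For $k\le n\le T$, \eqref{eq:Hk} and Lemma~\ref{lem:match} give
\[
H_n\ge b^\rho\hP_b(k)\,\frac{\hP_{b'}(n)}{\hP_{b'}(k)}\ge b^\rho\hP_b(n).
\]
Consequently $V(T)\ge\hV_b(T)$.

If $b=\rho$, then~\eqref{eq:crit} and~\eqref{eq:d1} give $V(T)\ge\lambda(T-\sigma/2)\ge\lambda G(T)$, a contradiction. So $b<\rho$, and either $b=b'$ or $b=d_k\ge d_{m-1}$. Lemma~\ref{lem:match} in the first case, and Lemma~\ref{lem:shift} in the second, give $X\le U_b(v,T-m+1)$ for some $v\in[1,m-1]$. By Lemma~\ref{lem:ref}(c),
\[
X\le K_\alpha\hV_b(T)^\rho\le K_\alpha V(T)^\rho,
\]
which contradicts~\eqref{eq:counter}. \qed

\section{Proof of Theorem~\ref{thm:one}}
The following facts are contained in the analysis of task abandonment and goal optimization in~\cite{AK}. We rederive them in our notation.

\begin{lemma}\label{lem:bd}
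A $\beta$--$\delta$ agent that rests never works again in the same period. The minimum of $B_k^\rho/P_k$ over $\{1,\dots,n\}$ is attained at $k=1$ or $k=n$, and
\[
F(n)^\rho=H_n=\min\{d_1^\rho P_n,\ B_n^\rho\}.
\]
If $\delta=1$ and $d_1\le\rho$, then $B_k^\rho/P_k$ is nondecreasing in $k$.
\end{lemma}

\begin{proof}
Put $\bar\beta=\beta^{1/(\alpha-1)}$, $\bar\delta=\delta^{1/(\alpha-1)}$, and $\xi_k=\sum_{j=0}^{k-1}\bar\delta^{-j}$. Then
\[
B_k=\bar\delta^k(\xi_k-1+\bar\beta),\qquad B_{k+1}=\bar\delta^k(\xi_k+d_1),\qquad P_{k+1}/P_k=1+d_1/\xi_k .
\]
So $B_k<B_{k+1}$, resting is permanent, and $F(n)^\rho=H_n$. The increment of $\log(B_k^\rho/P_k)$ from $k$ to $k+1$ is $\chi(1/\xi_k)$, where
\[
\chi(u)=-\rho\log\bigl(1-(1-\bar\beta)u\bigr)-\sigma\log(1+d_1u).
\]
The function $\chi$ is convex with $\chi(0)=0$, and $1/\xi_k$ decreases in $k$. Once an increment is negative, all later increments are therefore negative, so the minimum is at an endpoint. If $\delta=1$ and $d_1\le\rho$, then $\chi'(0)=\rho-d_1\ge0$, so no increment is negative.
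\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Repeating one period length shows that
\[
V(T)/T\to\sup_nF(n)/n,\qquad \Vex(T)/T\to\sup_nG(n)/n .
\]
Suppose that $b\le\rho$. Lemma~\ref{lem:bd} gives $F(n)^\rho=b^\rho\hP_b(n)$, so $\sup_n(F(n)/n)^\rho=h(b)$. The same lemma shows that, for $2\le m\le T$, the goal $B_m^\rho P_T/P_m$ makes the agent work at every $n\ge m$. Hence $G(T)^\rho\ge U_b(m-1,T-m+1)$. For fixed $s\in(0,1)$ and $m=\lceil sT\rceil$, the right side is asymptotic to $(s^{\rho-b}-s^\rho)T^\rho$ by~\eqref{eq:Uint}. Thus
\begin{equation}\label{eq:liminf}
\liminf_{T\to\infty}(G(T)/T)^\rho\ge\phi(b),
\end{equation}
and $\sup_n(G(n)/n)^\rho\ge\max\{h(b),\phi(b)\}$. The reverse inequality follows from Theorem~\ref{thm:strong} if $b\le b_*$, from Lemmas~\ref{lem:shift} and~\ref{lem:ref}(a) if $b_*<b<\rho$, and from $G(n)\le n$ if $b=\rho$. Therefore
\[
\PoH(D,T)\to\max\{1,\phi(b)/h(b)\}.
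\]
By~\eqref{eq:liminf} and $G(T)\le T$, we have $G(T)^\rho=\Theta(T^\rho)$, while $F(T)^\rho=\Theta(T^b)$. This proves (a).

For $b=\rho$, the sequence $\hP_\rho(n)/n^\rho$ is nondecreasing, because $1+\rho/n\ge(1+1/n)^\rho$. Its limit is $1/\Gamma(1+\rho)$. So $h(\rho)=1/K_\alpha$, which proves (b).

For $b>\rho$, the quantity $\hP_b(T)$ grows faster than $T^\rho$. Lemma~\ref{lem:bd} then gives $F(T)=T-1+b$ for large $T$. Lemma~\ref{lem:basic}(b) gives $\Vex(T)\le T-1+b$, which proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:delta}}
(a) If $\delta^{n-1}\le\rho^{\alpha-1}$, then $n\ge2$ and $d_n\le\rho d_1$. Lemma~\ref{lem:basic}(c) gives $G(n)\le G(n-1)+G(1)$. We can therefore split such periods repeatedly without loss.

\medskip\noindent
(b) Here $\rho=1/2$ and $b_*=\sqrt2-1$. Since $0.97^{23}<1/2$, part (a) shows that periods of length at most $23$ suffice when $\delta\le0.97$. By superadditivity of $V$, it is enough to prove $G(T)\le V(T)$ for $T\le23$ and arbitrary $\beta,\delta$.

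Suppose that some goal gives $X^2>V(T)$. This goal is missed. The agent works at $T$, because resting is permanent, so $H_T<X\le B_T^{1/2}$. By Lemma~\ref{lem:bd}, $H_T=\sqrt{d_1}\,P_T$. Lemma~\ref{lem:match} with $k=1$ gives $b\le d_1$ and an integer $v\in[1,T-1]$ such that
\begin{equation}\label{eq:quad}
\sqrt b\,\hP_b(T)\le H_T<X\le U_b(v,T-v).
\end{equation}
If $b\le b_*$, Lemma~\ref{lem:ref}(b) gives $X^2\le bT\le V(T)$. So $b>b_*$. By~\eqref{eq:Uint} and $T\le23$, inequality~\eqref{eq:quad} implies $J_1+J_2<1$, where
\[
J_1=\frac{\hP_b(v)}{\hP_b(23)},\qquad J_2=\hP_b(v)\,\frac{\sqrt{b(v+b)}}v .
\]
We show that in fact $J_1+J_2>1$ for all $b\in[b_*,1]$ and integers $1\le v\le22$.

First, $\hP_b(v)\ge v^b$ gives $J_2\ge\sqrt{b_*}\;22^{\,b_*-1/2}>0.49$. For $v=1$ we have the better bound $J_2\ge\sqrt{b_*(1+b_*)}>0.765$. Since $b/(i+b)\le\log(1+b/i)$,
\[
b\,\frac{\partial J_1}{\partial b}=-J_1\sum_{i=v}^{22}\frac b{i+b}\ge J_1\log J_1\ge-\frac1e .
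\]
Moreover,
\[
b\,\frac{\partial J_2}{\partial b}\ge J_2\Bigl(\frac12+\sum_{i=1}^{v-1}\frac b{i+b}\Bigr)>0.38>\frac1e,
\]
because the middle expression exceeds $0.765\cdot0.5$ for $v=1$ and $0.49\cdot0.79$ for $v\ge2$. Thus $J_1+J_2$ increases with $b$, and it remains to check $b=b_*$.

At this value, Lemma~\ref{lem:prod} gives $\hP_b(23)\le\sqrt2\,(y_{23}/y_2)^b<4.14$, so $J_1>0.24\,\hP_b(v)$. For $v=1,2,3,4$, the sum $J_1+J_2$ exceeds
\[
0.24+0.765,\qquad 1.41\,(0.24+0.5),\qquad 1.70\,(0.24+0.39),\qquad 1.94\,(0.24+0.33),
\]
respectively, and each of these numbers is greater than $1$. For $v\ge5$ we have $\hP_b(v)>2.14$, so $J_1+J_2>0.51+0.49=1$. This contradiction completes the proof. \qed

\end{document}
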